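# Asymptotically sharp reverse Gaussian and Euclidean isoperimetric inequalities for parallel sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $r$-parallel set in $\mathbb R^d$ is a union of balls of radius $r$. We show that such a set, if it has Gaussian measure $v$, has Gaussian surface area at most
$$\Big((1-v)\log\frac1{1-v}+o(1)\Big)\frac dr+\frac12d^{1/4}$$
as $d\to\infty$, uniformly in the set and in $r$. When $r=o(d^{3/4})$, balls centered at the points of a Poisson process attain this bound asymptotically for every $v$. In particular, the largest Gaussian surface area of an $r$-parallel set is then $(1+o(1))\,d/(er)$, and the exponent $3/4$ cannot be increased. We also prove a Euclidean inequality that is asymptotically sharp at every volume fraction, and we solve the Gaussian problem for unions of cubes exactly in every dimension.

## 1 Introduction

Isoperimetric inequalities bound the surface area of a set from below in terms of its volume. Balls are extremal for the Lebesgue measure $\lambda$, and halfspaces are extremal for the standard Gaussian measure $\gamma$. A bound from above is possible only within a class of sets whose boundaries are controlled. We consider the following class.

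**Definition 1.** Let $B$ and $C$ be the closed unit balls of the $\ell_2$- and $\ell_\infty$-norms on $\mathbb R^d$. For a closed set $A$ and $r>0$, the *$r$-parallel sets* of $A$ are $A_r=A+rB$ and $A_{\boxplus r}=A+rC$. Their *upper surface areas* with respect to a measure $\mu$ are
$$\bar\mu(\partial A_r)=\limsup_{\delta\downarrow0}\frac{\mu(A_{r+\delta})-\mu(A_r)}{\delta},\qquad \bar\mu_C(\partial A_{\boxplus r})=\limsup_{\delta\downarrow0}\frac{\mu(A_{\boxplus (r+\delta)})-\mu(A_{\boxplus r})}{\delta}.$$
We write $\Gamma(d,r)=\sup_A\bar\gamma(\partial A_r)$.

The reverse Gaussian problem was first studied for convex sets. Ball [2] bounded their Gaussian surface area by $4d^{1/4}$, and Nazarov [9] showed that the order $d^{1/4}$ is attained. Raič [11] and Ivanisvili and Xie [5] improved the constants.

The study of parallel sets goes back to Kneser [7] and Stachó [13]. Jog [6] proved that
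$$\bar\lambda(\partial A_r)\le e^{\Theta(d)}\frac{\lambda(A_r)}r\qquad\text{and}\qquad\bar\gamma(\partial A_r)\le c_d\max\Big(1,\frac1r\Big),\quad c_d=e^{\Theta(d)},\tag{1}$$
together with the same bounds for cubes. He asked for the true growth of $c_d$. Nayar [8] improved the first inequality to $\bar\lambda(\partial A_r)\le d\lambda(A_r)/r$, which is an equality for one ball. He deduced that $\Gamma(d,r)\le18d\max(\sqrt d,1/r)$, and his proof gives $2ed/r$ for $r\le 1/(2\sqrt{ed})$. He also noted that complements of open convex sets are $r$-parallel for every $r$, so that Nazarov's example gives $\Gamma(d,r)\ge0.28\,d^{1/4}$ for large $d$. These are the best published bounds that we know of. They leave the optimal $c_d$ between the orders $d^{1/4}$ and $d^{3/2}$.

We determine the leading term, including its constant and its dependence on the volume. Put
$$h(v)=(1-v)\log\frac1{1-v},\qquad h(1)=0.$$
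This function is concave on $[0,1]$, with maximum $1/e$. If balls of radius $r$ are centered at the points of a Poisson process and cover a fraction $v$ of space, their union has surface area $h(v)d/r$ per unit volume [3]. Our main result says that in high dimension no arrangement of centers does better.

**Result 1** (Formal statements in Theorems 1 and 2). *Uniformly in $A$ and $r$,*
$$\bar\gamma(\partial A_r)\le\big(h(\gamma(A_r))+o(1)\big)\frac dr+\frac12d^{1/4}.$$
*For $r=o(d^{3/4})$ this is asymptotically attained at every volume, and $\Gamma(d,r)=(1+o(1))\,d/(er)$. The optimal constant in (1) is $c_d=(1+o(1))\,d/e$.*

Cubes tile space, and for them the answer is larger.

**Result 2** (Formal statement in Theorem 3). *For all $d$ and $r$,*
$$\sup_A\bar\gamma_C(\partial A_{\boxplus r})=\frac dr\sum_{k\in\mathbb Z}e^{-\pi^2k^2/(2r^2)}.$$

**Result 3** (Formal statement in Theorem 4). *Fix $\epsilon>0$. If $A_r$ fills a fraction $v$ of a set $\Omega\supseteq A_{(1+\epsilon)r}$, then $\bar\lambda(\partial A_r)\le(h(v)+o(1))\,d\lambda(\Omega)/r$. This is asymptotically sharp for every $v$.*

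In the setting of Result 3, Nayar's inequality has $v$ in place of $h(v)\le v-v^2/2$.

The proof of Result 1 reads $h$ as an entropy. De Bruijn's identity expresses this entropy as an integral, over pairs of nearby boundary points, of the inner product of their normals. A one-dimensional inequality gives a sharp lower bound for the contribution of acute angles. The main difficulty is to show that obtuse angles contribute nothing in the limit. We derive this from a dimension-free statement about convex functions, Proposition 2.

Section 2 solves two puzzles on the line. Sections 3 and 4 treat the Gaussian and Euclidean inequalities. Section 5 gives an application to robust risk, and Section 6 lists open problems.

**Notation:**

- $|x|$ is the Euclidean norm, and $t_\pm=\max(\pm t,0)$.
- $X,G,G'$ are independent standard Gaussian vectors in $\mathbb R^d$. The standard Gaussian density in any dimension is $\varphi$, and $\Phi$ is the standard normal distribution function.
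- $J_d=\frac12\mathbb E\big||X|^2-d\big|$. Thus $|\mathbb E[(|X|^2-d)f(X)]|\le J_d$ whenever $0\le f\le1$. We have $J_d\le\sqrt{d/2}$, and $J_d\sim\sqrt{d/\pi}$ by the central limit theorem.
- $m=\varphi/\Phi$ on $\mathbb R$. This function is decreasing and convex [12], and it grows at most linearly.
- $H(t)=\mathbb E\,m(t+\zeta)$, where $\zeta$ is standard normal. Then $H$ is decreasing and convex, and
$$\int_0^\infty H(t)\,dt=\mathbb E[-\log\Phi(\zeta)]=1.\tag{2}$$
- For a nonempty closed set $A$, we put $D(x)=\operatorname{dist}(x,A)$ and $V(s)=\gamma(A_s)$. The empty set satisfies all our upper bounds trivially.

## 2 Two puzzles in $\mathbb R$

The first puzzle supplies the sharp constant for balls, and the second supplies it for cubes.

**B-Puzzle:** Let $g:\mathbb R\to\mathbb R$ be bounded and Lipschitz, let $\xi$ be standard normal, and let $z\in\mathbb R$. Show that
$$\mathbb E[g'(\xi)_-]\ge m(z)\big(\mathbb Eg(\xi)-\mathbb E[g(\xi)\mid\xi>z]\big).\tag{3}$$

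**Solution:** The difference of expectations equals $-\int g'(s)k(s)\,ds$, where
$$k(s)=\mathbb P(\xi>s\mid\xi>z)-\mathbb P(\xi>s)=\begin{cases}\Phi(s),&s\le z,\\ \Phi(-s)\Phi(z)/\Phi(-z),&s\ge z.\end{cases}$$
Since $m$ is decreasing, $k/\varphi$ increases up to $z$ and decreases afterwards. Hence $0\le k\le\varphi/m(z)$, which gives (3). $\square$

**C-Puzzle:** Let $E\subseteq\mathbb R$ be a closed union of intervals of length $2r$. Show that
$$\gamma(E_\delta\setminus E)\le\delta\,\vartheta(r),\qquad\text{where}\quad\vartheta(r)=2\sum_{k\in\mathbb Z}\varphi(2kr)=\frac1r\sum_{k\in\mathbb Z}e^{-\pi^2k^2/(2r^2)}.\tag{4}$$

**Solution:** Let $T\subset\mathbb R$ be a set whose points are at least $2r$ apart. Let $t_0$ be a point of $T\cap[-r,r]$, or put $t_0=r$ if there is none. Comparing term by term on each side of the origin and then using Poisson summation, we get
$$\sum_{t\in T}\varphi(t)\le\sum_k\varphi(t_0+2kr)=\frac1{2r}\sum_ke^{-\pi^2k^2/(2r^2)}\cos\frac{\pi kt_0}r\le\frac{\vartheta(r)}2.$$
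The case $t_0=0$ of the middle identity shows that the two formulas for $\vartheta$ agree. The right endpoints of the components of $E$, shifted by $s$, form such a set $T$. So do the left endpoints, shifted by $-s$. Integrating over $s\in[0,\delta]$ proves (4). $\square$

## 3 Reverse Gaussian isoperimetric inequality for parallel sets

### 3.1 Preliminary estimates

Let $d\ge2$ and let $A$ be finite. When $x\notin A$ has a unique nearest point $a(x)\in A$, put
$$n(x)=\frac{a(x)-x}{D(x)}=-\nabla D(x).$$
For $s>0$, this is defined $\mathcal H^{d-1}$-almost everywhere on $\{D=s\}$. Let
$$P(s)=\int_{\{D=s\}}\varphi\,d\mathcal H^{d-1},$$
so that $V(r)=\int_0^rP(s)\,ds$ by the coarea formula.

Our first proposition is an a priori estimate. It combines the homothety argument of Kneser and Stachó with Nazarov's idea of balancing a normal estimate against a radial one.

**Proposition 1.** *Let $A$ be finite with $P=P(r)>0$, and put $k=d/r+J_d/P+1$. Then*
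$$P(r-s)\ge(1-ks)P\quad(0\le s<1/k),\qquad\text{and}\qquad P\le\frac{2d}r+4d^{1/4}.$$

*Proof.* The outer normal of $A_r$ is $-n$, so the divergence theorem gives
$$\int_{\{D=r\}}\langle y,n(y)\rangle\varphi(y)\,d\mathcal H^{d-1}(y)=\int_{A_r}(|x|^2-d)\,d\gamma\le J_d.$$
For $s<r$, the map $y\mapsto y+sn(y)$ preserves the nearest center and sends $\{D=r\}$ injectively into $\{D=r-s\}$. On each sphere it is a homothety of ratio $1-s/r$. Moreover, $\varphi(y+sn)\ge\varphi(y)(1-s\langle y,n\rangle-s^2/2)$. For $s<1/k$ we therefore have
$$P(r-s)\ge(1-s/r)^{d-1}\big(P-sJ_d-s^2P/2\big)\ge(1-ks)P.$$
Integrating in $s$ gives $1\ge P/(2k)$, that is, $P\le2d/r+2+2J_d/P$. It follows that $P\le2d/r+2+\sqrt{2J_d}\le2d/r+4d^{1/4}$. $\square$

The next lemma passes from finite sets to closed sets, and from $\gamma$ to Gaussian mixtures.

**Lemma 1.** *(a) Let $r_0>0$ and let $\Psi$ be continuous on $[0,1]\times[r_0,\infty)$. Suppose that $P(s)\le\Psi(V(s),s)$ for all finite sets and all $s\ge r_0$. Then for all closed $A$, all $r\ge r_0$ and all $\delta>0$,*
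$$V(r+\delta)-V(r)\le\int_r^{r+\delta}\Psi(V(s),s)\,ds,\qquad\text{and hence}\qquad\bar\gamma(\partial A_r)\le\Psi(V(r),r).$$

*(b) Let $\mu=\nu*\mathcal N(0,\sigma^2I)$ for a probability measure $\nu$, and put $A^y=(A-y)/\sigma$. Then*
$$\mu(A_r)=\int\gamma(A^y_{r/\sigma})\,d\nu(y),\qquad\bar\mu(\partial A_r)\le\frac1\sigma\int\bar\gamma(\partial A^y_{r/\sigma})\,d\nu(y).$$

*Proof.* (a) Since $|\nabla D|=1$ almost everywhere off $A$, each set $\{D=s\}$ with $s>0$ is null. In particular $V$ is continuous on $(0,\infty)$. Take finite sets increasing to a dense subset of $A$. Their distance functions decrease to $D$, so their volume functions converge to $V$ on $(0,\infty)$. The integral inequality passes to the limit by bounded convergence.

(b) The identity is immediate. By (a) and Proposition 1, every closed set satisfies
$$0\le\frac{V(r+\delta)-V(r)}\delta\le\frac{2d}r+4d^{1/4}.\tag{5}$$
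The inequality now follows from the reverse Fatou lemma. $\square$

### 3.2 Nearby gradients of a convex function

For $s\in[0,1]$, put $X_s=(1-s)X+\sqrt{2s-s^2}\,G$. The pair $(X,X_s)$ is exchangeable. It can be realized as two conditionally independent copies given a third Gaussian vector. Hence
$$\mathbb E\langle\psi(X),\psi(X_s)\rangle\ge0\quad\text{for every bounded measurable }\psi:\mathbb R^d\to\mathbb R^d.\tag{6}$$
When $\psi$ is the gradient of a convex function and $s$ is small, we show that the inner product itself is nearly nonnegative. The conclusion resembles Talagrand's positivity principle for spin glasses [10], but it needs no perturbation of the function. The sign of the trace in Step 2 is the observation behind Hu's covariance inequality for convex functions [4].

**Proposition 2.** *Let $u:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz. Let $K\ge1$ satisfy $K>\mathbb E\langle X,\nabla u(X)\rangle$, and let $N\ge1$ be an integer. If $0\le s\le(N^2K)^{-2+2^{1-N}}$, then*
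$$\mathbb E\langle\nabla u(X),\nabla u(X_s)\rangle_-\le4N^{-1/3}.$$

*Proof.* By mollification and bounded convergence, we may assume that $u$ is smooth, with bounded derivatives of every positive order. Write
$$\theta=\nabla u,\qquad R_t=\langle\theta(X),\theta(X_t)\rangle,\qquad c(t)=\mathbb ER_t\in[0,1].$$
For a step length $\ell>0$ to be chosen, define
$$q(x)=\frac{u(x)-u(x-\ell\theta(x))}\ell\in[-1,1].$$

*Step 1.* The tangent plane of $u$ at $X_t$ lies below $u$ at the point $X-\ell\theta(X)$. Rearranged, this says
$$\ell\,(q(X)-R_t)\le u(X)-u(X_t)-\langle\theta(X_t),X-X_t\rangle.$$
The right side is nonnegative. Since $\mathbb E[X\mid X_t]=(1-t)X_t$, its mean is $t\,\mathbb E\langle X,\theta(X)\rangle$. Thus
$$\mathbb E(q(X)-R_t)_+\le tK/\ell\qquad(0\le t\le1).\tag{7}$$

*Step 2.* Let $F(t)=\mathbb E\,u(X_t-\ell\theta(X))$. Gaussian integration by parts gives $\frac d{dt}\mathbb E\,g(X,X_t)=-\sum_i\mathbb E\,\partial_{x_i}\partial_{y_i}g(X,X_t)$ for smooth $g(x,y)$ with bounded derivatives. Therefore
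$$F'(t)=\ell\,\mathbb E\operatorname{tr}\big[\nabla^2u(X_t-\ell\theta(X))\,\nabla^2u(X)\big]\ge0,$$
because both Hessians are positive semidefinite.

For $T\in(0,1]$, let $u_T(y)=\mathbb E\,u(y+\sqrt{2T-T^2}\,G)$. One integration by parts shows that $\nabla^2u_T\preceq T^{-1/2}I$. Taylor's formula for $u_T$ at $(1-T)X$ gives
$$F(T)\le\mathbb Eu(X)-\ell c(T)+\frac{\ell^2}{2\sqrt T}.$$
Since $F(T)\ge F(0)=\mathbb Eu(X)-\ell\,\mathbb Eq(X)$, we obtain
$$\mathbb Eq(X)\ge c(T)-\frac\ell{2\sqrt T}.\tag{8}$$

*Step 3.* Put $t_j=(N^2K)^{-2+2^{1-j}}$. Then $t_0=1$ and $t_{j+1}=\sqrt{t_j}/(N^2K)\le t_j$. By telescoping, some $j<N$ has $c(t_{j+1})-c(t_j)\le1/N$. Take
$$T=t_j,\qquad t=t_{j+1},\qquad\ell=\sqrt T/N.$$
Then $s\le t$ and $tK/\ell=1/N$. By (7) and (8),
$$\mathbb E|R_t-q(X)|=c(t)-\mathbb Eq(X)+2\,\mathbb E(q(X)-R_t)_+\le\frac4N.$$
Exchangeability gives the same bound for $\mathbb E|R_t-q(X_t)|$, so $\mathbb E|q(X)-q(X_t)|\le8/N$. Applying (6) with $\psi=q_-\theta$, we find
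$$0\le\mathbb E[q_-(X)q_-(X_t)R_t]\le-\mathbb E[q_-(X)^3]+\frac{12}N.$$
Finally, (7) at time $s$ yields
$$\mathbb E(R_s)_-\le\mathbb Eq_-(X)+\frac1N\le\Big(\frac{12}N\Big)^{1/3}+\frac1N\le4N^{-1/3}.\qquad\square$$

### 3.3 The entropy of a thin shell

The next proposition is the core of the argument. The quantity $Q$ in it is the average of $P(s)$ across a thin shell.

**Proposition 3.** *Fix $\eta\in(0,1)$ and $\beta>0$. Along a sequence $d\to\infty$, let $A\subset\mathbb R^d$ be finite, and let $r\ge d^{2/3}$ and $w>0$. Suppose that the shell $S=\{r<D<r+w\}$ has $\gamma(S)=\eta$, and that $Q=\eta/w$ satisfies*
$$\frac d{rQ}+\frac{J_d}{Q^2}\le\beta.\tag{9}$$
*Then*
$$\liminf_{d\to\infty}\ \max_{V(r)\le v\le V(r+w)}h(v)\ \ge\ \int_0^\infty H\Big(\beta\tau+\frac{2\eta}\tau\Big)\,d\tau.$$

*Proof.* Write $\mathbb E_S=\mathbb E[\,\cdot\mid X\in S]$. Implied constants may depend on $\eta$ and $\beta$. By (9), we have $d/r+d^{1/4}=O(Q)$, so $Q\to\infty$ and $w\to0$. Proposition 1 gives
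$$Q\le6d^{1/3},\qquad\sup_{s\ge r}P(s)=O(Q).\tag{10}$$
Define $f=\min\{1,(D-r)_+/w\}$. Then $\nabla f=-w^{-1}\mathbf 1_S\,n$ almost everywhere.

We will use the following geometric fact. If $x\in S$ and $D(x')>r$, then
$$r<|x'-a(x)|\le\frac{D(x)^2+|x'-a(x)|^2}{2D(x)}=D(x)-\langle x'-x,n(x)\rangle+\frac{|x'-x|^2}{2D(x)}.$$
Consequently,
$$\langle x'-x,n(x)\rangle\le w+\frac{|x'-x|^2}{2r}.\tag{11}$$
Put $b(x)=\langle x,n(x)\rangle+d/r$. We need two lemmas.

**Lemma 2.** $\mathbb E_S\,b_+(X)\le(\beta+o(1))Q$.

*Proof.* Gaussian integration by parts gives
$$\mathbb E_S\langle X,n(X)\rangle=-\frac1Q\mathbb E\langle X,\nabla f(X)\rangle=\frac1Q\mathbb E[(d-|X|^2)f(X)]\le\frac{J_d}Q.$$
So $\mathbb E_Sb(X)\le\beta Q$ by (9).

To bound the negative part, write $|G-X|^2/(2r)=d/r+Z$, where $\mathbb EZ^2=2d/r^2\le2$. On the event $\{X\in S,\ G\in S\}$, inequality (11) gives $b(X)\ge\langle G,n(X)\rangle-w-Z$. Hence $\eta^2\,\mathbb E_Sb_-(X)\le1+w+\sqrt2=o(Q)$. $\square$

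**Lemma 3.** *Fix $\tau>0$ and let $s=\tau^2/Q^2$. Then*
$$\mathbb E\big[\mathbf 1_S(X)\mathbf 1_S(X_s)\langle n(X),n(X_s)\rangle_-\big]\to0.$$

*Proof.* Let $K=Q\log Q$, which is $o(r)$ by (10). Let $A'=\{a\in A:|a|^2\le r^2+2rK\}$. For $x\in S$ and large $d$, the identity $a(x)=x+D(x)n(x)$ gives
$$\frac{|a(x)|^2-r^2}{2r}\le\frac{|x|^2}{2r}+2b_+(x)+2w.$$
By Lemma 2, the right side has $\mathbb E_S$-mean $O(Q)=o(K)$. Markov's inequality gives
$$\mathbb P(X\in S,\ a(X)\notin A')\to0.\tag{12}$$
In particular, $A'$ is nonempty for large $d$. Consider the convex function
$$u(x)=\max_{a\in A'}\frac{2\langle x,a\rangle-|a|^2+r^2}{4r}=\frac{|x|^2+r^2-\operatorname{dist}(x,A')^2}{4r}.$$
Its gradient is $a/(2r)$, where $a$ is the maximizer. Hence $u$ is $1$-Lipschitz for large $d$, and $\langle x,\nabla u(x)\rangle\le u(x)+K/2$.

On $S$ we have $u(x)\le|x|^2/(4r)$. The Gaussian Poincaré inequality gives $\operatorname{Var}u(X)\le1$, so
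$$\mathbb Eu(X)\le\mathbb E_Su(X)+\eta^{-1/2}\le\frac d{4r\eta}+\eta^{-1/2}=O(Q).$$
Thus $\mathbb E\langle X,\nabla u(X)\rangle<K$ for large $d$. For each fixed $N$, we eventually have $\tau^2/Q^2\le(N^2Q\log Q)^{-2+2^{1-N}}$. Proposition 2 therefore shows that $\mathbb E\langle\nabla u(X),\nabla u(X_s)\rangle_-\to0$.

If $x\in S$ and $a(x)\in A'$, then $2\nabla u(x)=a(x)/r$, and so $|2\nabla u(x)-n(x)|\le(|x|+w)/r$. By (12) and $r\ge d^{2/3}$, it follows that $\mathbb E[\mathbf 1_S(X)|2\nabla u(X)-n(X)|]\to0$. The same holds for $X_s$. Both vector fields are bounded, and the lemma follows. $\square$

We now complete the proof of Proposition 3 in three steps.

*Step 1: de Bruijn's identity.* For $0<\tau<Q$, put $\sigma=\tau/Q$ and $\rho=\sqrt{1-\sigma^2}$. Define
$$Y=\rho X+\sigma G,\qquad X'=\rho Y+\sigma G',\qquad U=\mathbb E[f(X')\mid Y].$$
Given $Y$, the vectors $X$ and $X'$ are independent and identically distributed. The pair $(X,X')$ has the law of $(X,X_{\sigma^2})$. We abbreviate $n=n(X)$ and $n'=n(X')$.

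For the Ornstein–Uhlenbeck semigroup $(T_t)$, de Bruijn's identity [1, Section 5.2] states that
$$\int f\log f\,d\gamma-\Big(\int f\,d\gamma\Big)\log\int f\,d\gamma=\int_0^\infty\!\!\int\frac{|\nabla T_tf|^2}{T_tf}\,d\gamma\,dt.$$
Since $f\log f\le0$, the left side is at most $h(v)$, where $v=1-\int f\,d\gamma\in[V(r),V(r+w)]$. On the right side, use $\nabla T_tf=e^{-t}T_t\nabla f$ and substitute $\rho=e^{-t}$, so that $e^{-2t}dt=\sigma\,d\sigma$. As $\sigma/w=\tau/\eta$, we obtain
$$h(v)\ge\int_0^Q\mathcal I(\tau)\,d\tau,\qquad\mathcal I(\tau)=\frac\tau{\eta^2}\,\mathbb E\,\frac{|\mathbb E[\mathbf 1_S(X)n\mid Y]|^2}U.$$
By Fatou's lemma, it suffices to prove for each fixed $\tau>0$ that
$$\liminf_{d\to\infty}\mathcal I(\tau)\ge H(\beta\tau+2\eta/\tau).\tag{13}$$

Fix $\delta\in(0,1)$. Replace $U$ by $U+\delta$, expand the square, and apply Lemma 3. This gives
$$\mathcal I(\tau)\ge\frac\tau{\eta^2}\,\mathbb E\,\frac{\mathbf 1_S(X)\mathbf 1_S(X')\langle n,n'\rangle}{U+\delta}=\mathbb E_S\frac M{U+\delta}-o(1),\tag{14}$$
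where $M=\frac\tau\eta\,\mathbb E[\mathbf 1_S(X')\langle n,n'\rangle_+\mid X,Y]\ge0$.

*Step 2: the B-Puzzle along the normal.* Put
$$\zeta=-\langle G,n\rangle,\qquad\xi=\langle G',n\rangle,\qquad z=\sigma b_+(X)+\frac{2\eta}\tau+\zeta.$$
Then $\zeta$ is standard normal and independent of $X$, and $z$ is a function of $(X,Y)$.

Condition on $X$, $Y$ and $G'^{\perp}=G'-\xi n$. The variable $\xi$ is still standard normal. The function $g(t)=f(\rho Y+\sigma G'^\perp+\sigma tn)$ satisfies, almost surely,
$$g(\xi)=f(X'),\qquad g'(\xi)=-\frac\tau\eta\mathbf 1_S(X')\langle n,n'\rangle.$$
Apply (3) and average over $G'^\perp$ to get
$$M\ge m(z)\Big(U-\frac{U_z}{\Phi(-z)}\Big),\qquad U_z=\mathbb E[f(X')\mathbf 1\{\xi>z\}\mid X,Y].\tag{15}$$

We claim that $\mathbb E_SU_z\to0$. Indeed, $X'-X=-\sigma^2X+\sigma(\rho G+G')$ has law $\mathcal N(0,2\sigma^2I)$. So $|X'-X|^2/(2r)=\sigma^2(d/r+Z')$ with $\mathbb EZ'^2\le2$. If $X\in S$ and $f(X')>0$, then (11) reads
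$$\xi\le\sigma b(X)+\frac\eta\tau+\rho\zeta+\sigma Z'.$$
If also $\xi>z$, then $(\rho-1)\zeta+\sigma Z'>\eta/\tau$. The probability of this tends to zero because $\sigma\to0$, which proves the claim.

Fix $L>0$. In (14), use (15) on $\{|z|\le L\}$ and $M\ge0$ elsewhere. On $\{|z|\le L\}$ the coefficient of $U_z$ is at most $m(-L)/(\delta\Phi(-L))$. Hence
$$\mathcal I(\tau)\ge\mathbb E_Sm(z)-\mathbb E_S\big[m(z)\mathbf 1\{|z|>L\}\big]-m(-L)\,\mathbb E_S\frac\delta{U+\delta}-o(1).\tag{16}$$

*Step 3: the three terms of (16).* By Jensen's inequality and Lemma 2,
$$\mathbb E_Sm(z)=\mathbb E_SH\big(\sigma b_+(X)+2\eta/\tau\big)\ge H(\beta\tau+2\eta/\tau)-o(1).$$
Since $z\ge\zeta$ and $m$ is decreasing, the second term is at most $m(L)+\mathbb E[m(\zeta)\mathbf 1\{\zeta<-L\}]$. This bound does not depend on $d$, and it tends to zero as $L\to\infty$.

For the third term, (10) gives
$$\mathbb P\big(f(X)\le\sqrt\delta\mid X\in S\big)=\frac1\eta\int_r^{r+w\sqrt\delta}P(s)\,ds=O(\sqrt\delta).$$
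Also $\mathbb E[f(X)\,\delta/(U+\delta)]\le\delta$, because $\mathbb E[f(X)\mid Y]=U$. Splitting according to whether $f(X)\le\sqrt\delta$, we get
$$\mathbb E_S\frac\delta{U+\delta}\le O(\sqrt\delta)+\frac{\sqrt\delta}\eta.$$
Letting $d\to\infty$, then $\delta\to0$, and then $L\to\infty$ in (16) proves (13). $\square$

### 3.4 The main theorems

**Theorem 1.** *For every $\epsilon>0$ there is $d_0(\epsilon)$ such that for all $d\ge d_0(\epsilon)$, all $r>0$ and all closed $A\subseteq\mathbb R^d$,*
$$\bar\gamma(\partial A_r)\le\big(h(\gamma(A_r))+\epsilon\big)\frac dr+\frac12d^{1/4}.\tag{17}$$
*More generally, every probability measure of the form $\mu=\nu*\mathcal N(0,\sigma^2I)$ satisfies*
$$\bar\mu(\partial A_r)\le\big(h(\mu(A_r))+\epsilon\big)\frac dr+\frac{d^{1/4}}{2\sigma}.\tag{18}$$

*Proof.* We first prove (17) for radii at least $2d^{2/3}$. By Lemma 1(a), it suffices to prove the corresponding bound on $P$ for finite sets. Suppose that this bound fails along a sequence $d\to\infty$. Then there are finite sets $A$ and radii $r_1\ge2d^{2/3}$ such that $P=P(r_1)$ satisfies
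$$P>\big(h(V(r_1))+\epsilon\big)\frac d{r_1}+\frac12d^{1/4}.$$
After passing to a subsequence, $V(r_1)\to v_*$, $d/(r_1P)\to\alpha_1$ and $d^{1/4}/P\to\alpha_2$, where
$$(h(v_*)+\epsilon)\alpha_1+\tfrac12\alpha_2\le1.\tag{19}$$
The number $k$ of Proposition 1 satisfies $k/P\to\beta_0:=\alpha_1+\alpha_2^2/\sqrt\pi$.

Fix $\beta>\beta_0$. Let $\eta\in(0,1)$ be small enough that
$$2\beta\eta<1,\qquad(1+\sqrt\eta)(1-\beta\eta)\ge1,\qquad(1+\sqrt\eta)^2\beta_0<\beta.$$
Put $s=(1+\sqrt\eta)\eta/P$. For large $d$ we have $ks\le2\beta\eta$, and Proposition 1 gives
$$V(r_1)-V(r_1-s)\ge Ps(1-ks/2)\ge\eta.$$
So there is $w\in(0,s]$ with $V(r_1)-V(r_1-w)=\eta$. Let $r=r_1-w$. Then $r/r_1\to1$ and $Q=\eta/w\ge P/(1+\sqrt\eta)$. Thus $r\ge d^{2/3}$ and (9) both hold for large $d$. Proposition 3 yields
$$\max_{v\in[0,1],\ |v-v_*|\le\eta}h(v)\ge\int_0^\infty H(\beta\tau+2\eta/\tau)\,d\tau.$$
Let $\eta\downarrow0$. By monotone convergence and (2), we get $h(v_*)\ge1/\beta$. Now let $\beta\downarrow\beta_0$. Using $h\le1/e$ and $\alpha_2\le2$, we obtain
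$$1\le\beta_0h(v_*)\le h(v_*)\alpha_1+\frac2{e\sqrt\pi}\,\alpha_2.$$
Since $2/(e\sqrt\pi)<1/2$, comparison with (19) forces $\alpha_1=\alpha_2=0$. The last display then reads $1\le0$, a contradiction.

Thus (17) holds for $r\ge2d^{2/3}$. By Lemma 1(b) and the concavity of $h$, inequality (18) holds whenever $r/\sigma\ge2d^{2/3}$.

If $r<2d^{2/3}$, put $\sigma=r/(2d^{2/3})$ and write $\gamma=\mathcal N(0,(1-\sigma^2)I)*\mathcal N(0,\sigma^2I)$. The case of (18) just proved, with $\epsilon/2$ in place of $\epsilon$, gives
$$\bar\gamma(\partial A_r)\le\Big(h(\gamma(A_r))+\frac\epsilon2+d^{-1/12}\Big)\frac dr.$$
This proves (17) for all $r$ once $d$ is large. Another application of Lemma 1(b) gives (18) in general. $\square$

**Theorem 2.** *Fix $v\in(0,1)$. Let $\Pi$ be a stationary Poisson process in $\mathbb R^d$, $d\ge2$, with an average of $\log\frac1{1-v}$ points in a ball of radius $r$. Then*
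$$\mathbb E\,\gamma(\Pi_r)=v,\qquad\mathbb E\,\bar\gamma(\partial\Pi_r)\ge h(v)\frac dr.$$
*If $d\to\infty$ and $r=o(d^{3/4})$, then $\gamma(\Pi_r)\to v$ and $\frac rd\bar\gamma(\partial\Pi_r)\to h(v)$ in probability.*

*Proof.* Each point of space lies outside $\Pi_s$ with probability $(1-v)^{(s/r)^d}$. So $\mathbb E\gamma(\Pi_s)=1-(1-v)^{(s/r)^d}$. At $s=r$, this function has value $v$ and derivative $h(v)d/r$. The first assertion follows from (5) and the reverse Fatou lemma.

Put $v_d=\gamma(\Pi_r)$ and $p_d=\frac rd\bar\gamma(\partial\Pi_r)$. If $r=o(d^{3/4})$, Theorem 1 gives $p_d\le h(v_d)+\epsilon_d$ with deterministic $\epsilon_d\to0$. Since $h''\le-1$,
$$\big(h(v_d)+\epsilon_d-p_d\big)+\tfrac12(v_d-v)^2\le h(v)+h'(v)(v_d-v)+\epsilon_d-p_d.\tag{20}$$
Both terms on the left are nonnegative, and the right side has mean at most $\epsilon_d$. Both terms therefore tend to zero in probability. $\square$

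**Corollary 1.** *For $d\ge d_0(\epsilon)$ and all $r>0$,*
$$\frac d{er}\le\Gamma(d,r)\le\Big(\frac1e+\epsilon\Big)\frac dr+\frac12d^{1/4}.$$
*In particular, $\Gamma(d,r)=(1+o(1))\,d/(er)$ when $r=o(d^{3/4})$. The least admissible constant in (1) is $c_d=(1+o(1))\,d/e$.*

*Proof.* Combine Theorem 1 with Theorem 2 at $v=1-1/e$. The least admissible constant is $\sup_r\min(1,r)\Gamma(d,r)$. $\square$

**Remark 1.** The exponent $3/4$ is optimal. The bound $\Gamma(d,r)\ge0.28\,d^{1/4}$ from [8, 9] shows that $\Gamma(d,r)\sim d/(er)$ fails for $r\ge2d^{3/4}$. It also shows that, for small $\epsilon$ and large $d$, the upper bound in Corollary 1 is within a factor $3$ of $\Gamma(d,r)$ for every $r$. We do not claim that the coefficient $1/2$ is optimal.

**Theorem 3.** *For all $d\ge1$ and $r>0$, we have $\sup_A\bar\gamma_C(\partial A_{\boxplus r})=d\,\vartheta(r)$, with $\vartheta$ as in (4).*

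*Proof.* Let $E^0=A_{\boxplus r}$ and $E^i=E^{i-1}+[-\delta,\delta]e_i$, where $e_1,\dots,e_d$ is the standard basis. Then $E^d=A_{\boxplus(r+\delta)}$. Each line parallel to $e_i$ meets $E^{i-1}$ in a closed union of intervals of length $2r$. By (4) and Fubini's theorem, $\gamma(E^i)-\gamma(E^{i-1})\le\delta\vartheta(r)$. Summing over $i$ proves the upper bound.

For the lower bound, take $t>r$ and $A=(t(2\mathbb Z+1))^d$. For $s<t$ we have $\gamma(A_{\boxplus s})=g(s)^d$, where
$$g(s)=\sum_{k\in\mathbb Z}\big[\Phi((2k+1)t+s)-\Phi((2k+1)t-s)\big].$$
As $t\downarrow r$, we have $g(r)\to1$ and $g'(r)\to\vartheta(r)$. The surface area $d\,g(r)^{d-1}g'(r)$ therefore tends to $d\vartheta(r)$. $\square$

**Remark 2.** By (4), $\vartheta(r)$ is decreasing and $r\vartheta(r)$ is increasing. So the least admissible constant in the version of (1) for cubes is exactly $d\vartheta(1)\approx1.0144\,d$.

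## 4 Reverse Euclidean isoperimetric inequality for parallel sets

**Theorem 4.** *For every $\epsilon\in(0,1)$ there is $d_1(\epsilon)$ such that the following holds for $d\ge d_1(\epsilon)$ and $r>0$. If $A$ is compact and $\Omega\supseteq A_{(1+\epsilon)r}$ has finite positive volume, then*
$$\bar\lambda(\partial A_r)\le\Big(h\Big(\frac{\lambda(A_r)}{\lambda(\Omega)}\Big)+\epsilon\Big)\frac dr\,\lambda(\Omega).$$
*Conversely, for each $v\in(0,1)$ there are compact sets $A\subset\mathbb R^d$ and cubes $\Omega\supseteq A_{2r}$ such that, as $d\to\infty$,*
$$\frac{\lambda(A_r)}{\lambda(\Omega)}\to v,\qquad\frac{r\,\bar\lambda(\partial A_r)}{d\,\lambda(\Omega)}\to h(v).$$

*Proof.* Let $\nu$ be uniform on $\Omega$, let $\sigma=rd^{-2/3}$, and put $\mu=\nu*\mathcal N(0,\sigma^2I)$. By Markov's inequality,
$$\kappa_d:=\mathbb P(\sigma|G|>\epsilon r/2)\le4\epsilon^{-2}d^{-1/3}.$$
On $A_{(1+\epsilon/2)r}$, the density of $\mu$ lies between $(1-\kappa_d)/\lambda(\Omega)$ and $1/\lambda(\Omega)$. Hence $|\mu(A_r)-\lambda(A_r)/\lambda(\Omega)|\le\kappa_d$, and (18) gives
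$$(1-\kappa_d)\frac{\bar\lambda(\partial A_r)}{\lambda(\Omega)}\le\bar\mu(\partial A_r)\le\Big(h(\mu(A_r))+\frac\epsilon2+\frac12d^{-1/12}\Big)\frac dr.$$
The first assertion follows from the uniform continuity of $h$.

For the converse, let $\Pi$ be as in Theorem 2 and put $L=d^2r$. Take $A=\Pi\cap[0,L]^d$ and $\Omega=[-2r,L+2r]^d$. For $s\le2r$, the sets $A_s$ and $\Pi_s$ agree on $[2r,L-2r]^d$, which is a fraction $1-o(1)$ of $\Omega$. Because $\lambda(A_s)/s^d$ is nonincreasing [8, proof of Theorem 1], the difference quotients of $\lambda(A_s)$ on $[r,2r]$ have a deterministic bound.

Let $v_d$ and $p_d$ now denote the two ratios in the statement. The computation in Theorem 2 gives $\mathbb Ev_d\to v$ and $\mathbb Ep_d\ge h(v)-o(1)$. The first assertion gives $p_d\le h(v_d)+\epsilon_d$ with $\epsilon_d\to0$. By (20), $(v_d,p_d)\to(v,h(v))$ in probability, and we choose a suitable realization in each dimension. $\square$

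## 5 An application to machine learning

Consider two equally likely classes with laws $\mu_i=\nu_i*\mathcal N(0,\sigma^2I)$, and an adversary who may move each observation by a distance of at most $r$. The classifier that outputs $1$ on a measurable set $A$ has robust risk
$$\mathcal E_r(A)=\tfrac12\big[\mu_0(A+rB)+\mu_1(A^c+rB)\big].$$
Let $\mathcal E_r^*=\inf_A\mathcal E_r(A)$. Jog's sample complexity bound for estimating $\mathcal E^*_r$ [6, Section 6.2] rests on a Lipschitz estimate in $r$ with a constant exponential in $d$. Theorem 1 gives the following replacement.

**Corollary 2.** *For $d\ge d_0(\epsilon)$ and $0<r_1<r_2$,*
$$0\le\mathcal E^*_{r_2}-\mathcal E^*_{r_1}\le\Big(\frac1e+\epsilon\Big)d\log\frac{r_2}{r_1}+\frac{d^{1/4}}{2\sigma}(r_2-r_1).$$

*Proof.* Replacing $A$ or $A^c$ by its closure changes its parallel sets only by null sets. By (5) and Lemma 1(b), the nondecreasing function $r\mapsto\mathcal E_r(A)$ is locally Lipschitz. Integrate (18) with $h\le1/e$, and take the infimum over $A$. $\square$

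## 6 Conclusion and open problems

In high dimension and for $r=o(d^{3/4})$, Poisson centers asymptotically maximize the Gaussian surface area of a union of balls of radius $r$ at every prescribed volume. For cubes, the supremum is approached by near-tilings. Three questions remain.

**Open Problem 1.** What is the limit of $d^{-1/4}\,\Gamma(d,t\,d^{3/4})$ for fixed $t>0$? Our results determine this quantity only within a factor $3$, a factor that tends to $1$ as $t\to0$.

**Open Problem 2.** Our proof does not give an explicit $d_0(\epsilon)$. Can it be taken polynomial in $1/\epsilon$?

**Open Problem 3.** For which norms does Theorem 4 hold with the profile $h$? In particular, does it hold for $\ell_p$-balls with $1\le p<\infty$?
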